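# Shadow Gaussians for Variational Annealed Importance Sampling: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable annealed importance sampling (DAIS) turns $K$ uncorrected leapfrog steps into a variational bound, and its surrogate likelihood variant (SL-DAIS) makes those steps cheap. For Bayesian linear regression, Jankowiak and Phan bound the variational gap of SL-DAIS by $O(K^{-1/2})$ plus a surrogate error, building on an earlier analysis of DAIS. We give a short proof that uses neither analysis. Each leapfrog step exactly preserves a slightly narrowed Gaussian, so the kinetic energy terms in the bound regroup into log ratios of neighboring Gaussians, which one scalar recursion controls. The argument also identifies the limiting gap, shows that the surrogate error is of second order, and gives DAIS the rate $O(K^{-2/3})$ with a larger step size.

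## 1 Introduction

Variational inference provides an objective that can be optimized, while MCMC provides a way to improve an approximation by spending more computation. DAIS (Geffner & Domke, 2021; Zhang et al., 2021) offers both by running annealed importance sampling (AIS; Neal, 2001) with leapfrog steps and no accept/reject step. Jankowiak & Phan (2022) adapt it to large datasets by steering the steps with a surrogate likelihood. Their main theorem, Proposition 3 of their paper, bounds the error of the resulting method for linear regression.

The obstacle to proving such a theorem is that the objective contains a sum of $K$ kinetic energy differences, each affected by integration error. Convergence of the final sample does not control this sum. The existing proof imports estimates for the sum and for the moments of the chain from Zhang et al. (2021). It then expands a mean, an inverse and a determinant in the surrogate error.

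In this work we evaluate each kinetic energy difference exactly. Our strategy is to compare the chain with the Gaussians that the leapfrog steps actually preserve, a classical device in the study of integrators. After this change of reference, the integration bias enters only at the two ends of the annealing path. Two short lemmas then suffice, and no determinant or matrix expansion is needed.

## 2 Problem setting

The model has prior $p(z)=\mathcal N(\mu_0,\Lambda_0^{-1})$ on $\mathbb R^D$ and likelihood $\prod_{n=1}^N\mathcal N(y_n\mid z\cdot x_n,\sigma_{\rm obs}^2)$. The log likelihood $\Psi_{\rm L}$ has gradient $a-Bz$, where $a=X^\top y/\sigma_{\rm obs}^2$ and $B=X^\top X/\sigma_{\rm obs}^2$. The posterior $\pi(z)=p(z\mid\mathcal D)$ is Gaussian with precision $\Lambda_{\rm post}=\Lambda_0+B$.

The surrogate log likelihood $\hat\Psi_{\rm L}$ is a quadratic with

$$\nabla\hat\Psi_{\rm L}(z)=a+\delta a-(B+\delta B)z,\qquad \delta\equiv\|\delta a\|+\|\delta B\|,\tag{1}$$

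where $\delta B$ is symmetric and $\|\cdot\|$ is the Euclidean or operator norm. We require that the surrogate posterior $\tilde\pi(z)\propto p(z)e^{\hat\Psi_{\rm L}(z)}$ exist, i.e. that $\Lambda_{\rm post}+\delta B\succ0$. This holds for all small $\delta$, which is the regime of the original theorem. It also holds whenever the surrogate is a positively weighted sum of log likelihood terms.

Constants in $O(\cdot)$ may depend on the model and the mass matrix, but not on the number of steps $K$, the step index $k$ or the step size $\eta$. They are uniform over compact sets of admissible $(\delta a,\delta B)$, and in particular near zero.

The hypotheses on the algorithm are those of Jankowiak & Phan (2022).

**Assumption 1.** *The momentum is fully refreshed, the inverse temperatures are $\beta_k=k/K$, the base distribution $q_0$ is the prior, and $\eta\asymp K^{-1/4}$.*

The first three conditions are in force throughout. We keep $\eta$ free until Proposition 2.

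Write $q_k$ for the law of the $k$th state $z_k$, and $\Delta=\log p(\mathcal D)-\mathcal L_{\text{SL-DAIS}}$ for the variational gap. With its omitted higher order terms written out, the theorem to be proved says that under Assumption 1 both $\Delta$ and $\mathrm{KL}(q_K\,|\,\pi)$ are at most

$$O(K^{-1/2})+\big|\mathrm{Tr}\,\Lambda_{\rm post}^{-1}\delta B\big|+O(\delta^2).\tag{2}$$

## 3 Background

We recall the algorithm and derive the two standard facts about it that we need.

### 3.1 SL-DAIS

We may take the mass matrix $M$ to be $I$. The substitution $z\mapsto M^{1/2}z$, $v\mapsto M^{-1/2}v$ achieves this, preserves the form of the model, and changes neither $\Delta$, nor any KL divergence, nor the trace in Eqn. 2.

Let $\varphi$ be the density of $\mathcal N(0,I)$ and let $V_k(z)=-\log p(z)-\beta_k\hat\Psi_{\rm L}(z)$. SL-DAIS draws $z_0\sim q_0$ and $v_0,\dots,v_{K-1}\sim\varphi$ independently. For $k=1,\dots,K$ it sets

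$$\hat z_k=z_{k-1}+\tfrac\eta2v_{k-1},\qquad \hat v_k=v_{k-1}-\eta\nabla V_k(\hat z_k),\qquad z_k=\hat z_k+\tfrac\eta2\hat v_k.\tag{3}$$

DAIS is the case $\delta=0$.

### 3.2 The variational bound

Each update in Eqn. 3 is a shear, so $(z_0,v_{0:K-1})\mapsto(z_K,\hat v_{1:K})$ is a volume-preserving bijection. Its output therefore has density $q_{\rm fwd}=q_0(z_0)\prod_k\varphi(v_{k-1})$. In the same variables the unnormalized backward process is $q_{\rm bwd}=p(\mathcal D,z_K)\prod_k\varphi(\hat v_k)$. Hence

$$\mathcal L_{\text{SL-DAIS}}\equiv\mathbb E\log\frac{q_{\rm bwd}}{q_{\rm fwd}}=\mathbb E\Big[\log\frac{p(\mathcal D,z_K)}{q_0(z_0)}+\sum_{k=1}^K\log\frac{\varphi(\hat v_k)}{\varphi(v_{k-1})}\Big].\tag{4}$$

The algorithm estimates $\log p(\mathcal D,z_K)$ without bias from an independent mini-batch, which leaves this expectation unchanged.

It follows that $\Delta=\mathrm{KL}(q_{\rm fwd}\,|\,\pi\otimes\varphi^{\otimes K})$. Marginalizing cannot increase a KL divergence, so

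$$\mathrm{KL}(q_K\,|\,\pi)\le\Delta.\tag{5}$$

## 4 Shadow Gaussians

### 4.1 The shadow path

For $k=0,\dots,K$ we have $\nabla V_k(z)=\Lambda_k(z-\mu_k)$, where

$$\Lambda_k=\Lambda_0+\beta_k(B+\delta B),\qquad \Lambda_k\mu_k=\Lambda_0\mu_0+\beta_k(a+\delta a).$$

Each $\Lambda_k$ is a convex combination of $\Lambda_0$ and $\Lambda_{\rm post}+\delta B$, so its spectrum lies in a fixed interval $[m,L]$ with $m>0$. From now on we suppose $0<\eta^2\le2/L$, which Assumption 1 guarantees for all large $K$. Define the *shadow Gaussians*

$$\rho_k=\mathcal N(\mu_k,\Sigma_k),\qquad \Sigma_k=\Lambda_k^{-1}-\tfrac{\eta^2}{4}I.\tag{6}$$

The means $\mu_k$ are bounded and the spectrum of $\Sigma_k$ lies in $[\frac1{2L},\frac1m]$. Thus $q_0$, $\pi$, $\tilde\pi$ and all the $\rho_k$ lie in a fixed compact set of non-degenerate Gaussians.

We compare Gaussians in the metric

$$d\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma')\big)=\|\mu-\mu'\|+\|\Sigma-\Sigma'\|.$$

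The map $(\Lambda,b)\mapsto(\Lambda^{-1}b,\Lambda^{-1})$ is smooth for $\Lambda\succ0$, and hence Lipschitz on compact sets. Together with Eqn. 6 this gives

$$d(q_0,\rho_0)=d(\rho_K,\tilde\pi)=\tfrac{\eta^2}4,\qquad d(\rho_{k-1},\rho_k)=O(1/K),\qquad d(\tilde\pi,\pi)=O(\delta).\tag{7}$$

The next lemma explains the choice of $\Sigma_k$.

**Lemma 1.** *Let $r=1-m\eta^2/2\in[0,1)$. Every $q_k$ is Gaussian, and for $k=1,\dots,K$*

$$\text{(a)}\quad\frac{\varphi(\hat v_k)}{\varphi(v_{k-1})}=\frac{\rho_k(z_{k-1})}{\rho_k(z_k)},\qquad\qquad\text{(b)}\quad d(q_k,\rho_k)\le r\,d(q_{k-1},\rho_k).$$

Both parts hold because the leapfrog step is a rotation in coordinates that standardize $\rho_k$. The computation is in Sec. A.1.

### 4.2 An exact formula for the gap

Insert Lemma 1(a) and $p(\mathcal D,z_K)=p(\mathcal D)\pi(z_K)$ into Eqn. 4 to get

$$\Delta=\mathbb E\Big[\log\frac{q_0(z_0)}{\pi(z_K)}+\sum_{k=1}^K\log\frac{\rho_k(z_k)}{\rho_k(z_{k-1})}\Big].$$

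Grouping the terms that involve the same $z_k$ yields

$$\Delta=\mathrm{KL}(q_0\,|\,\rho_0)+\sum_{k=0}^{K-1}\mathbb E_{q_k}\log\frac{\rho_k}{\rho_{k+1}}+\mathbb E_{q_K}\log\frac{\rho_K}{\pi}.\tag{8}$$

If $q_k$ were equal to $\rho_k$, every term would be a KL divergence. The following lemma, proved in Sec. A.2, bounds the cost of making that replacement.

**Lemma 2.** *Let $\rho,\rho'$ range over a compact set of non-degenerate Gaussians, and let $q$ be a Gaussian with $d(q,\rho)=O(1)$. Then*

$$\mathbb E_q\log\frac\rho{\rho'}=\mathrm{KL}(\rho\,|\,\rho')+O\big(d(q,\rho)\,d(\rho,\rho')\big),\qquad \mathrm{KL}(\rho\,|\,\rho')=O\big(d(\rho,\rho')^2\big).$$

## 5 Convergence analysis

### 5.1 General step sizes

In each step the shadow Gaussian moves by $O(1/K)$, and the chain closes a fraction at least $m\eta^2/2$ of its distance to it. The ratio of these two quantities is the error in the next result.

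**Proposition 1.** *For all $K\ge1$ and $0<\eta^2\le2/L$,*

$$\Delta=\underbrace{\mathrm{KL}(q_0\,|\,\rho_0)+\mathrm{KL}(\rho_K\,|\,\pi)}_{\text{endpoint mismatch}}+\underbrace{O\Big(\frac1{K\eta^2}\Big)}_{\text{lag}}.\tag{9}$$

*In particular $\Delta=O\big(\eta^4+\delta^2+\frac1{K\eta^2}\big)$.*

The proof is in Sec. A.3. For DAIS with $\eta\asymp K^{-c}$ this gives $\Delta=O(K^{2c-1})$ for all $c\ge1/6$, where Theorem 1 of Zhang et al. (2021) requires $c\ge1/4$. The choice $c=1/6$ gives $\Delta=O(K^{-2/3})$.

### 5.2 SL-DAIS

Taking $\eta\asymp K^{-1/4}$ gives the main theorem in a sharper form.

**Proposition 2.** *Under Assumption 1,*

$$\mathrm{KL}(q_K\,|\,\pi)\le\Delta=\mathrm{KL}(\tilde\pi\,|\,\pi)+O(K^{-1/2}),\qquad \mathrm{KL}(\tilde\pi\,|\,\pi)=O(\delta^2).$$

*In particular $\Delta$ and $\mathrm{KL}(q_K\,|\,\pi)$ obey the bound in Eqn. 2, even with the trace term deleted.*

The deduction is in Sec. A.4.

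The trace term in Eqn. 2 comes from a sign in the original calculation. We have

$$\mathrm{Tr}\,\Lambda_{\rm post}\big((\Lambda_{\rm post}+\delta B)^{-1}-\Lambda_{\rm post}^{-1}\big)=-\mathrm{Tr}\,\Lambda_{\rm post}^{-1}\delta B+O(\delta^2),$$

but this trace enters term (II) of Jankowiak & Phan (2022) with a plus sign. With the minus sign it cancels the first-order part of their term (III). Their inequality remains valid.

## 6 Related work

The closest work, and the only earlier proof of Eqn. 2 that we know of, is Jankowiak & Phan (2022) combined with Zhang et al. (2021). That proof splits the gap into a mean error, a covariance error, and the difference between the kinetic sum and a log determinant, and treats each in turn. The idea that the chain trails its target by order $1/(K\eta^2)$ is due to Zhang et al. They measure this lag against the annealed posteriors, which the leapfrog steps do not preserve. Measured against $\rho_k$, each step is an exact contraction, and Eqn. 8 makes a separate analysis of the kinetic sum unnecessary. Eqn. 4 is due to Geffner & Domke (2021) and Zhang et al. (2021), and Eqn. 5 is the usual auxiliary-variable inequality.

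The rotation behind Lemma 1 is classical. It appears for the integrator in Eqn. 3 in Blanes et al. (2014); see also Bou-Rabee & Sanz-Serna (2018). Apers et al. (2022) use it to treat unadjusted Hamiltonian Monte Carlo on a fixed Gaussian as an exact sampler for a perturbed one. Shadow densities are used for sampling by Izaguirre & Hampton (2004). Sivak et al. (2013) account for integration error in driven systems as "shadow work", which Cohn-Gordon et al. (2026) describe as switching to the shadow Hamiltonian and back around each step. Our contribution is to apply this idea along the whole annealing path so as to bound the variational gap.

For perfect transitions, the AIS gap is a sum of KL divergences between consecutive bridging densities (Grosse et al., 2013; see also Zenn & Bamler, 2024). Eqn. 8 is the counterpart of that formula for the shadow path. Patel et al. (2026) obtain an $O(1/K)$ bias without perfect transitions, for kernels that preserve the bridging densities and mix at a uniform rate. The kernels in Eqn. 3 do not preserve those densities, and their mixing slows as $\eta\to0$.

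## 7 Discussion

Like the theorem it proves, our argument concerns quadratic potentials, for which the shadow density is explicit. Full momentum refreshment is used in Sec. 3.2 and in the contraction of Lemma 1(b), whereas Lemma 1(a) is a pathwise identity. This makes partial refreshment a natural next case to study.

## References

Apers, S., Gribling, S., and Szilágyi, D. Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps. arXiv:2209.12771, 2022.

Blanes, S., Casas, F., and Sanz-Serna, J. M. Numerical integrators for the Hybrid Monte Carlo method. *SIAM Journal on Scientific Computing*, 36, 2014. arXiv:1405.3153.

Bou-Rabee, N. and Sanz-Serna, J. M. Geometric integrators and the Hamiltonian Monte Carlo method. *Acta Numerica*, 27, 2018. arXiv:1711.05337.

Cohn-Gordon, R., Seljak, U., and Sels, D. Counterdiabatic Hamiltonian Monte Carlo. arXiv:2602.21272, 2026.

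Geffner, T. and Domke, J. MCMC variational inference via uncorrected Hamiltonian annealing. *NeurIPS*, 2021. arXiv:2107.04150.

Grosse, R., Maddison, C. J., and Salakhutdinov, R. Annealing between distributions by averaging moments. *NeurIPS*, 2013.

Izaguirre, J. A. and Hampton, S. S. Shadow hybrid Monte Carlo: an efficient propagator in phase space of macromolecules. *Journal of Computational Physics*, 200, 2004.

Jankowiak, M. and Phan, D. Surrogate likelihoods for variational annealed importance sampling. *ICML*, 2022. arXiv:2112.12194.

Neal, R. M. Annealed importance sampling. *Statistics and Computing*, 11(2):125–139, 2001.

Patel, A. R., Campbell, T., and Bouchard-Côté, A. Densely annealed importance sampling: asymptotic normality, adaptive schedules and parallel-in-time implementation. arXiv:2612.40430, 2026.

Sivak, D. A., Chodera, J. D., and Crooks, G. E. Using nonequilibrium fluctuation theorems to understand and correct errors in equilibrium and nonequilibrium simulations of discrete Langevin dynamics. *Physical Review X*, 3, 2013. arXiv:1107.2967.

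Zenn, J. and Bamler, R. Differentiable annealed importance sampling minimizes the symmetrized Kullback-Leibler divergence between initial and target distribution. *ICML*, 2024. arXiv:2405.14840.

Zhang, G., Hsu, K., Li, J., Finn, C., and Grosse, R. Differentiable annealed importance sampling and the perils of gradient noise. *NeurIPS*, 2021. arXiv:2107.10211.

## A Appendix

The two lemmas are proved in Sec. A.1 and Sec. A.2. We combine them in Sec. A.3 and specialize the step size in Sec. A.4.

### A.1 The leapfrog step as a rotation

We prove Lemma 1. The $q_k$ are Gaussian because Eqn. 3 is affine. Fix $k$ and put

$$S=\Sigma_k^{1/2},\qquad C=I-\tfrac{\eta^2}2\Lambda_k,\qquad R=\eta\Lambda_kS.$$

These matrices are functions of $\Lambda_k$, so they are symmetric and commute. By Eqn. 6,

$$SR=\eta\big(I-\tfrac{\eta^2}4\Lambda_k\big),\qquad R^2=\eta^2\Lambda_k-\tfrac{\eta^4}4\Lambda_k^2=I-C^2.$$

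Substituting $\nabla V_k(z)=\Lambda_k(z-\mu_k)$ into Eqn. 3 gives

$$z_k-\mu_k=C(z_{k-1}-\mu_k)+SR\,v_{k-1},\qquad \hat v_k=-\eta\Lambda_k(z_{k-1}-\mu_k)+Cv_{k-1},\tag{10}$$

or equivalently

$$\begin{pmatrix}S^{-1}(z_k-\mu_k)\\ \hat v_k\end{pmatrix}=\begin{pmatrix}C&R\\-R&C\end{pmatrix}\begin{pmatrix}S^{-1}(z_{k-1}-\mu_k)\\ v_{k-1}\end{pmatrix}.$$

The block matrix is orthogonal, so the two vectors have the same length. This says that $\rho_k(z_k)\varphi(\hat v_k)=\rho_k(z_{k-1})\varphi(v_{k-1})$, which is (a).

In Eqn. 10 the noise $SR\,v_{k-1}$ is centered and independent of $z_{k-1}$, and its covariance is $SR^2S=\Sigma_k-C\Sigma_kC$. Therefore

$$\mathbb Ez_k-\mu_k=C(\mathbb Ez_{k-1}-\mu_k),\qquad \mathrm{Cov}(z_k)-\Sigma_k=C\big(\mathrm{Cov}(z_{k-1})-\Sigma_k\big)C.$$

Since $0\preceq C\preceq rI$ and $r^2\le r$, this proves (b). ∎

### A.2 Log ratios of Gaussians

We prove Lemma 2. The function $\log\rho$ is a quadratic polynomial whose coefficients depend smoothly on the mean and covariance of $\rho$. Hence the coefficients of $f=\log(\rho/\rho')$ are $O(d(\rho,\rho'))$. The means of $q$ and $\rho$ are bounded, so their first and second moments differ by $O(d(q,\rho))$. Thus

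$$\mathbb E_qf-\mathbb E_\rho f=O\big(d(q,\rho)\,d(\rho,\rho')\big),$$

which is the first claim. Taking $q=\rho'$ gives $\mathrm{KL}(\rho'\,|\,\rho)+\mathrm{KL}(\rho\,|\,\rho')=O(d(\rho,\rho')^2)$. Both divergences are non-negative, so the second claim follows. ∎

### A.3 General step sizes

We prove Proposition 1. Let $d_k=d(q_k,\rho_k)$. By Lemma 1(b), the triangle inequality and Eqn. 7,

$$d_0=\eta^2/4,\qquad d_k\le r\,d_{k-1}+O(1/K).$$

Using only $r\le1$ shows that $d_k=O(1)$ for $k\le K$, so Lemma 2 applies with $q=q_k$ and $\rho=\rho_k$. Apply it to each expectation in Eqn. 8. The $k$th summand is $O(K^{-2}+d_k/K)$, and the last term is $\mathrm{KL}(\rho_K\,|\,\pi)+O(d_K)$. Hence

$$\Delta=\mathrm{KL}(q_0\,|\,\rho_0)+\mathrm{KL}(\rho_K\,|\,\pi)+O\Big(\frac1K+\frac1K\sum_{k<K}d_k+d_K\Big).$$

Unrolling the recursion and summing the geometric series gives

$$d_k\le r^kd_0+O\Big(\frac1{K\eta^2}\Big),\qquad r^K\le\frac1K\sum_{k<K}r^k\le\frac2{mK\eta^2}.$$

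As $\eta$ is bounded, all three error terms are $O(1/(K\eta^2))$, which proves Eqn. 9.

Finally, Eqn. 7 gives $d(q_0,\rho_0)=O(\eta^2)$ and $d(\rho_K,\pi)=O(\eta^2+\delta)$. By Lemma 2 the two divergences in Eqn. 9 are $O(\eta^4+\delta^2)$. ∎

### A.4 SL-DAIS

We prove Proposition 2. The KL divergence between non-degenerate Gaussians is smooth in their parameters, and hence Lipschitz on compact sets. By Eqn. 7, replacing $\rho_0$ by $q_0$ and $\rho_K$ by $\tilde\pi$ in Eqn. 9 therefore costs $O(\eta^2)$, so

$$\Delta=\mathrm{KL}(\tilde\pi\,|\,\pi)+O\Big(\eta^2+\frac1{K\eta^2}\Big).$$

For $\eta\asymp K^{-1/4}$ the error is $O(K^{-1/2})$. Lemma 2 and Eqn. 7 give $\mathrm{KL}(\tilde\pi\,|\,\pi)=O(\delta^2)$, and $\mathrm{KL}(q_K\,|\,\pi)\le\Delta$ is Eqn. 5. ∎
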